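# Efficient Instrumental Variable Estimators for Survival Outcomes under an Independent Censoring Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) estimators of effects on survival remain valid under nonignorable censoring if the censoring indicator is independent of the failure time. Lee, Kennedy and Mitra motivate this assumption by a gap between failure and censoring that is independent of the failure time. Their estimator discards the observed censoring times. In this work we ask whether those times are informative when the distribution of the gap is unknown. The answer depends on the complex zeros of the moment generating function of the failure time. For bounded failure times and short gaps, discarding the censoring times always loses efficiency. Under regularity conditions, we show that the zeros account for all of the lost information. We propose a doubly robust correction, built from contour integrals, that attains the efficiency bound without estimating the gap distribution. The gain is unbounded. When a fraction $\omega$ of failures is observed and the gap is uniform, the asymptotic variance can fall from order $\omega^{-1}$ to order $\omega^{-1/2}$, the same order as if the gap distribution were known.

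## 1 Introduction

Studies of the time to an event often face both unmeasured confounding and censoring that is related to the outcome. Instrumental variables address the first problem (Angrist et al., 1996). They have been adapted to censored outcomes through additive hazards (Tchetgen Tchetgen et al., 2015), proportional hazards (Kianian et al., 2019) and nonparametric contrasts (Richardson et al., 2017). Most of this work assumes independent censoring. Crommen et al. (2025) allow dependence through a copula model.

Lee, Kennedy and Mitra (2020), hereafter LKM, give a nonparametric estimator of the local average treatment effect (LATE) on a survival probability when the censoring *indicator* is conditionally independent of the failure time $T$. In reliability this is called random signs censoring (Cooke, 1993). They motivate it by supposing that the gap $Q=T-C$ between the failure and censoring times is independent of $T$. Their estimator records whether a subject was censored but not when, and they note that this reduction of the data may lose information on the censoring time.

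Does it also lose information about the treatment effect? One might expect that it does not. The censoring times bring one new observable distribution, but also one unknown distribution, that of the gap. A simple example shows that this count is misleading. If $T$ is uniform on an interval of length one, then the fractional part of $C=T-Q$ is uniform, whatever the law of $Q$. A departure from uniformity among the censoring times can then only come from $T$.

The closest earlier work combines a direct sample from a distribution with an indirect sample passed through a *known* kernel. Vardi (1989) and Vardi and Zhang (1992) studied multiplicative censoring, which is a standard exponential gap on the log scale. Bickel and Ritov (1993) and van der Vaart (1994) obtained efficient estimators for other known kernels. Here the kernel is unknown and is never sampled. General theories of overidentification (Chen and Santos, 2018) and data fusion (Graham et al., 2024) express efficiency gains through a tangent space, which must be found for each model. To find it we use two classical ideas. Zeros of a transform make a location family incomplete (see Mattner, 1993), and solutions of convolution equations can be expanded in exponentials (Schwartz, 1947).

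In this work we determine when the censoring times are informative, quantify the gain, and construct an efficient estimator. To our knowledge these questions have not been studied for an unknown gap distribution, with or without an instrument. Section 2 gives notation and assumptions. Section 3 derives the efficient influence function and proposes the estimator. Section 4 gives its asymptotic properties and the size of the gain, and Section 5 works out examples. All proofs are in the Supporting Information.

## 2 Setting

### 2.1 Notation and data structure

Let $Z$ be a binary instrument, $A$ a binary treatment and $X\in\mathbb R^d$ baseline covariates. We call each value of $W=(X,Z,A)$ a *stratum*. Put $Y_t=\mathbb I(T>t)$, $R=\mathbb I(T<C)$ and $Q=T-C$. We observe $n$ independent copies of $(W,\min(T,C),R)\sim\mathbb P$.

Time is measured on the scale on which the gap is assumed independent of $T$. On the raw scale, independence and $C\ge0$ force the gap to be bounded above. On the log scale any gap is possible. We cover both by allowing $T$ and $C$ to be real valued.

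The nuisance functions are as follows.

- **Failure time:** the law $F_w$ of $T$ given $W=w$, with $\mu(w)=\mathbb E(Y_t\mid W=w)$.
- **Gap:** the law $\nu_w$ of $Q$ given $W=w$ and $R=0$.
- **Censoring time:** the law $H_w$ of $C$ given $W=w$ and $R=0$.
- **Indicators:** $\omega(w)=\mathbb P(R=1\mid W=w)$ and $\delta_z(X)=\mathbb P(Z=z\mid X)$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_H$ for the norms of $L_2(\mathbb P)$, $L_2(F_w)$ and $L_2(H_w)$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants. We omit $w$ when a stratum is fixed.

### 2.2 Causal estimand

The target is the difference in survival probability at time $t$ among compliers,
$$\psi(t)=\mathbb E\left(Y_t^{A=1}-Y_t^{A=0}\mid A^{Z=1}>A^{Z=0}\right).$$

### 2.3 Identification

Following the numbering of LKM, we assume (A1) consistency, (A2) ignorability of $Z$ given $X$, (A3) the exclusion restriction, and (A6) absence of defiers. The proportion $\psi_2$ of compliers is positive. We take (A5) positivity to mean that $\delta_0$, $\delta_1$, $\omega$ and $1-\omega$ are bounded away from zero. We compare two censoring assumptions:

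- **(A4)** Independent censoring indicator: $R\perp T\mid W$.
- **(A4⁺)** Independent gap: $Q\perp T\mid W$.

Assumption (A4⁺) implies (A4). Under (A4) we have $\mu(W)=\mathbb E(Y_t\mid W,R=1)$, and Lemma 1 of LKM gives
$$\psi(t)=\psi_2^{-1}\,\mathbb E\big[\mathbb E\{\mu(W)\mid X,Z=1\}-\mathbb E\{\mu(W)\mid X,Z=0\}\big].$$
Here $\psi_2$ is identified by the same expectation with $A$ in place of $\mu(W)$. Like LKM, we treat $\psi=\psi(t)$ as a functional of $\mathbb P$ and do not impose the instrumental inequalities on the statistical model.

The influence function in their Theorem 1 can be rearranged as
$$\phi_0=\phi_W+v\,\frac{R}{\omega}(Y_t-\mu),\qquad v=\frac{2Z-1}{\psi_2\,\delta_Z(X)},\tag{1}$$
where
$$\phi_W=v\{\mu-\psi A-\eta_Z(X)\}+\frac{\eta_1(X)-\eta_0(X)}{\psi_2},\qquad \eta_z(X)=\mathbb E(\mu-\psi A\mid X,Z=z).$$
We denote their estimator by $\hat\psi_0$.

## 3 Proposed Nonparametric Estimator

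### 3.1 An influence function that uses the censoring times

Under (A4⁺), a censored subject in stratum $w$ has $C=T-Q$, with $T\sim F_w$ and $Q\sim\nu_w$ independent. The useful functions of $C$ are those that have mean zero for each value of the gap:
$$\mathcal N_w=\Big\{g\in L_2(H_w):\int g(s-q)\,F_w(ds)=0\ \text{ for }\nu_w\text{-almost every }q\Big\}.$$
For such $g$, put $\bar g(s)=\int g(s-q)\,\nu_w(dq)$ and define
$$D_g=\frac{1-R}{1-\omega}\,g(C)-\frac R\omega\,\bar g(T),\qquad J_w(g)=\frac{\|Y_t-\mu-\bar g\|_F^2}{\omega}+\frac{\|g\|_H^2}{1-\omega}.$$
The function $g$ may depend on the stratum. Let $g^*$ minimize $J_w$ over the closed subspace $\mathcal N_w$, and let $V_w=J_w(g^*)$. Some results use the following condition.

- **(C1)** The gap law has a density that is almost everywhere positive on an interval $(0,q_1)$ and zero elsewhere, where $q_1\le\infty$.

**Theorem 1** (Influence function of $\psi(t)$). *Suppose $\mathbb P$ satisfies (A4⁺).*

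*(a) In the model defined by (A4⁺), the efficient influence function is $\phi_0+vD_{g^*}$, and the efficiency bound is*
$$\mathbb E(\phi_W^2)+\mathbb E(v^2V_W).\tag{2}$$
*The variance of $\phi_0$ is (2) with $V_W$ replaced by $J_W(0)=\mu(1-\mu)/\omega$.*

*(b) Suppose also that in each stratum (C1) holds and the support of $F_w$ is an interval. In the larger model defined by (A4), the efficient influence function is $\phi_0$.*

Under the conditions of part (b), the estimator of LKM cannot be improved by assuming (A4) alone. What remains is to find $\mathcal N_w$.

### 3.2 When the censoring times are informative

Fix a stratum in which $T$ is bounded. Shift the time origin so that $[0,\tau]$ is the smallest closed interval that carries $F$. For complex $\zeta$, define
$$M(\zeta)=\int e^{\zeta s}F(ds),\qquad N(\zeta)=\int e^{-\zeta q}\nu(dq),\qquad K(\zeta)=\int e^{\zeta c}H(dc).$$
Then $K=MN$ wherever the integrals converge absolutely. Thus no gap distribution can remove a zero of $M$.

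Let $\zeta$ be a zero of $M$ with multiplicity $m(\zeta)$. Differentiating the identity $\int e^{\zeta(s-q)}F(ds)=e^{-\zeta q}M(\zeta)$ shows that the *exponential monomials*
$$e_{\zeta,j}(c)=c^je^{\zeta c},\qquad 0\le j<m(\zeta),$$
satisfy $\int e_{\zeta,j}(s-q)F(ds)=0$ for every real $q$. We call $(\zeta,j)$ *admissible* if $e_{\zeta,j}\in L_2(H)$. Equivalently,
$$\int q^{2j}e^{-2q\operatorname{Re}\zeta}\,\nu(dq)<\infty.$$
Admissible monomials belong to $\mathcal N$. We allow complex $g$, since taking real parts preserves $\mathcal N$ and does not increase $J$.

The first consequence needs no densities, so it also covers discrete time.

**Theorem 2** (Short gaps are always informative). *Let $0<t<\tau$, and suppose $\nu$ is carried by $[0,q_1]$ with $q_1<\max(t,\tau-t)$. Then $V<\mu(1-\mu)/\omega$. In particular, if $q_1<\tau/2$, the inequality holds for every $t\in(0,\tau)$.*

For a complete description we add one condition.

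- **(C2)** $F$ has a density $f$ that is absolutely continuous and strictly positive on $[0,\tau]$.

**Theorem 3** (The zeros carry all of the information). *Under (C1) and (C2), $\mathcal N$ is the closed span in $L_2(H)$ of the admissible exponential monomials. Consequently, $V=\mu(1-\mu)/\omega$ for every $t$ if and only if*
$$\int q^je^{-\zeta q}\,\nu(dq)=0\quad\text{for every admissible }(\zeta,j).$$

No condition is placed on the tail of the gap. When the zeros are simple, the censoring times are informative at some $t$ exactly when $M$ has an admissible zero that $N$ does not share.

The zeros are easy to locate. An argument of Pólya (1918), given in Lemma S1, shows that
$$a_-\le f'/f\le a_+\quad\Longrightarrow\quad -a_+\le\operatorname{Re}\zeta\le-a_-\ \text{ for every zero }\zeta\text{ of }M.\tag{3}$$

### 3.3 Estimation

The zeros of $M$ move with the covariates and can merge, and $\bar g$ involves the unknown gap law. Contour integrals avoid both difficulties. Since $K/M=N$ is analytic, the integral of a polynomial times $K/M$ around a closed contour is zero. We estimate such integrals and use them as control variates.

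We return to a common time origin and assume the following.

- **(C3)** We have $0\le T\le L$ for a known $L$, and one of two conditions holds.
  - (a) $C\ge0$. In this case put $\Omega=\mathbb C$ and $\sigma=0$.
  - (b) For a known $\sigma>0$, $\int e^{4\sigma q}\nu_w(dq)$ is bounded in $w$. In this case put $\Omega=\{\operatorname{Re}\zeta>-\sigma\}$.

Let $\hat\omega$ be an estimate bounded away from zero and one, and let $\hat F_w$ be an estimated law on $[0,L]$. Let $\hat H_w$ be an estimated law on $[0,L]$ in case (a). In case (b), let it be a law on $(-\infty,L]$ with $\int e^{\sigma|c|}\hat H_w(dc)$ uniformly bounded. Denote their transforms by $\hat M$ and $\hat K$. They can be obtained by regression among the uncensored and the censored subjects, respectively.

Enumerate all triples $(b_j,\gamma_j,p_j)$ of the following kind. The function $b_j(W)$ is the indicator of a box with rational corners. The contour $\gamma_j\subset\Omega$ is the boundary of a rectangle with rational corners. The polynomial $p_j$ is $\zeta^k$ or $i\zeta^k$ for some $k\ge0$, multiplied by the positive constant for which
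$$\operatorname{length}(\gamma_j)\,\max_{\gamma_j}|p_j|\,(1+r_j)^2e^{4r_jL}=1,\qquad r_j=\max_{\gamma_j}|\zeta|.\tag{4}$$
In each stratum put $\hat\rho_j=\min_{\gamma_j}|\hat M|$ and $\hat a_j=\hat\rho_j^3/\hat M^2$, with $\hat a_j=0$ if $\hat\rho_j=0$. This weight switches off a contour that passes near a zero. Define
$$\hat D_j=b_j(W)\operatorname{Re}\oint_{\gamma_j}p_j\hat a_j\left\{\frac{1-R}{1-\hat\omega}\,\hat Me^{\zeta C}-\frac R{\hat\omega}\,\hat K\,(e^{\zeta T}-\hat M)\right\}d\zeta.\tag{5}$$

**Proposition 1** (Double robustness). *Under (A4⁺) and (C3), for fixed nuisance estimates,*
$$\mathbb E(\hat D_j\mid W)=b_j\operatorname{Re}\oint_{\gamma_j}p_j\hat a_j\,(M-\hat M)\left\{\frac{1-\omega}{1-\hat\omega}N\hat M-\frac{\omega}{\hat\omega}\hat K\right\}d\zeta.\tag{6}$$
*This vanishes if $\hat F=F$. It also vanishes if the censoring mechanism is correctly specified, meaning that $\hat\omega=\omega$ and $\hat K=N\hat M$.*

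We combine the control variates by cross-fitting (Chernozhukov et al., 2018). Let $d_n=\lceil\log n\rceil$ and $\hat D=(\hat D_1,\dots,\hat D_{d_n})$. Split the sample into three equal folds.

1. On the first fold, estimate the nuisance functions, and form $\hat D$ and an estimate $\hat\phi_0$ of (1).
2. On the second fold, choose $\hat\alpha$ to minimize the average of $(\hat\phi_0+\alpha^\top\hat D)^2$ over $\|\alpha\|_1\le d_n$.
3. On the third fold, compute the average $\hat\Delta_1$ of $\hat\alpha^\top\hat D$.

Rotating the folds gives $\hat\Delta_2$ and $\hat\Delta_3$. The proposed estimator is
$$\hat\psi=\hat\psi_0+\tfrac13(\hat\Delta_1+\hat\Delta_2+\hat\Delta_3).\tag{7}$$

## 4 Asymptotic properties of estimators

We measure the nuisance errors through distribution functions:
$$\varepsilon_F(w)=\int|\hat F_w(s)-F_w(s)|\,ds,$$
$$\varepsilon(w)=\varepsilon_F(w)+\int e^{\sigma|c|}\,|\hat H_w(c)-H_w(c)|\,dc+|\hat\omega(w)-\omega(w)|.$$
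Consider the following conditions.

- **(C4)** $\hat\psi_0-\psi=\mathbb P_n\phi_0+o_{\mathbb P}(n^{-1/2})$ and $\|\hat\phi_0-\phi_0\|=o_{\mathbb P}(1)$.
- **(C5)** $\|\varepsilon\|\log n=o_{\mathbb P}(1)$ and $\|\varepsilon_F\|\,\|\varepsilon\|\log n=o_{\mathbb P}(n^{-1/2})$.

Theorem 2 of LKM gives product-rate conditions for the expansion in (C4). Any polynomial rate faster than $n^{-1/4}$ suffices for (C5). When $X$ takes finitely many values, empirical distributions satisfy both conditions.

**Theorem 4** (Asymptotic distribution of $\hat\psi$). *Assume (A4⁺) and (C3)–(C5). Then $\hat\psi$ is regular and asymptotically linear, and its asymptotic variance is at most that of $\hat\psi_0$. Moreover:*

*(a) Under (C3)(a), the variance is strictly smaller if the hypotheses of Theorem 2 hold on a set of strata with positive probability.*

*(b) Suppose that in almost every stratum (C1) and (C2) hold and every admissible zero lies in $\Omega$. Then*
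$$\hat\psi-\psi=\mathbb P_n(\phi_0+vD_{g^*})+o_{\mathbb P}(n^{-1/2}),$$
*so $\sqrt n(\hat\psi-\psi)$ is asymptotically normal with the efficient variance (2).*

The requirement on the zeros in part (b) is automatic under (C3)(a).

The next theorem measures the gain under heavy censoring. Fix a stratum as in Section 3.2. Under (C2), Lemma S1 shows that all but finitely many zeros of $M$ are simple and can be indexed as
$$\zeta_k=\frac1\tau\log\frac{f(0)}{f(\tau)}+\frac{2\pi ik}{\tau}+o(1),\qquad |k|\to\infty.\tag{8}$$

**Theorem 5** (Size of the gain). *Assume (C1) and (C2), and fix $t\in(0,\tau)$. Suppose that:*

- *for some $\sigma_1$, every zero of $M$ has $\operatorname{Re}\zeta>-\sigma_1$, and $\int e^{2\sigma_1q}\nu(dq)<\infty$;*
- *$N$ vanishes at no zero of $M$, and $|N(\zeta_k)|\asymp|k|^{-\beta}$ for some $\beta>0$.*

*Then, as $\omega\to0$ with $F$ and $\nu$ fixed,*
$$V\asymp\begin{cases}\omega^{-1+1/(2\beta)},&\beta>1/2,\\ \log(1/\omega),&\beta=1/2,\\ 1,&\beta<1/2.\end{cases}$$
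*If in addition the gap is bounded, $\beta>1/2$ and $|N(i\xi)|=O(|\xi|^{-\beta})$ for real $\xi$, then the bound in the model with $\nu$ known has the same order.*

Suppose there are finitely many strata, with a common $\omega$ and $\beta$, and that each satisfies these hypotheses. The bound (2) for the LATE then has the displayed order, while the asymptotic variance of $\hat\psi_0$ has order $\omega^{-1}$. For $\beta=1$, the effective sample size rises from order $n\omega$ to order $n\sqrt\omega$. This is the geometric mean of the number of subjects and the expected number of observed failures.

## 5 Examples

### 5.1 Uniform and gamma gaps

LKM use a uniform gap in their simulations. For a uniform law on $(0,q_1)$ we have $N(\zeta)=(1-e^{-q_1\zeta})/(q_1\zeta)$. Suppose $f'/f$ has one sign and is bounded away from zero. By (3), the zeros of $M$ stay away from the imaginary axis. All parts of Theorem 5 then apply with $\beta=1$.

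For a gamma gap with shape $\beta$ and rate $\lambda$, we have $N(\zeta)=(1+\zeta/\lambda)^{-\beta}$. The displayed rates hold whenever $\operatorname{ess\,sup}f'/f<\lambda/2$.

This threshold is sharp. Let $f(s)\propto e^{as}$, so that the zeros are $-a+2\pi ik/\tau$ with $k\ne0$, and let the gap be exponential with rate $\lambda$. If $a<\lambda/2$, then $V\asymp\omega^{-1/2}$. If $a\ge\lambda/2$, no zero is admissible, and Theorem 3 gives $V=\mu(1-\mu)/\omega$ exactly.

### 5.2 An exact relative efficiency

In every stratum let log failure time be uniform on $[0,1]$, let $\nu$ be exponential with mean $\theta$, and let $\omega$ be constant. Take $t=1/2$. Then $\phi_W=0$, so the efficiency of $\hat\psi_0$ relative to $\hat\psi$ is $4\omega V$.

The monomials are $e^{2\pi ikc}$ with $k\neq0$, and they are orthonormal under both $F$ and $H$. The squared moduli of the Fourier coefficients of $Y_t-\mu$ are $(\pi k)^{-2}$ for odd $k$ and zero otherwise. Minimizing $J$ coordinate by coordinate gives
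$$4\omega V=\sum_{k\text{ odd}}\frac{4\omega\,(\pi k)^{-2}}{\omega+(1-\omega)/(1+4\pi^2k^2\theta^2)}=\omega+(1-\omega)\frac{\tanh x}{x},\qquad x=\frac1{4\theta\sqrt\omega}.$$
The sum runs over positive and negative $k$, and the last step is the partial fraction expansion of $\tanh$.

| | $\theta=0.05$ | $\theta=0.1$ | $\theta=0.25$ | $\theta=0.5$ |
|---|---|---|---|---|
| $\omega=0.5$ | 0.57 | 0.64 | 0.81 | 0.93 |
| $\omega=0.3$ | 0.38 | 0.45 | 0.66 | 0.85 |
| $\omega=0.1$ | 0.16 | 0.21 | 0.38 | 0.62 |

*Table 1: Asymptotic relative efficiency of the estimator that discards the censoring times.*

### 5.3 Zeros created by confounding

Theorem 1 also applies to unbounded failure times. Consider one-sided noncompliance and assume (C1). Suppose that, given $X$ and treatment, log failure time is normal with a common variance in each compliance class.

A stratum with $Z=1$ contains one class. Completeness of the normal location family then gives $\mathcal N=\{0\}$. A stratum with $Z=0$ mixes compliers and never-takers, in proportions $p$ and $1-p$, with means that differ by $\Delta$. If $\Delta\ne0$, its transform contains the factor $p+(1-p)e^{\Delta\zeta}$, which vanishes at
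$$\zeta=\frac{\log\{p/(1-p)\}+i\pi}{\Delta}.$$
If $e^{\zeta c}\in L_2(H)$ and $N(\zeta)\ne0$, there is a gain at some $t$. In this example the censoring times can help only because compliance class confounds the treatment.

## 6 Discussion

The goal of this work was to decide whether censoring times can be discarded when they are independent perturbations of the failure times. Often they cannot. An unknown gap distribution does not remove the zeros of the moment generating function. Under heavy censoring, these zeros can be worth as much, in order of magnitude, as knowing the gap distribution.

The gain depends on (A4⁺). If only (A4) holds, the correction in (7) can be biased. Neither assumption is suited to administrative censoring, which dominates the screening trial analysed by LKM.

Theorem 4 is asymptotic with $\omega$ fixed, and we have not studied how to choose contours in finite samples. Theorem 3 requires a bounded failure time with a density that is positive at both endpoints. Describing $\mathcal N$ without this condition remains open.

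## References

Angrist, J. D., Imbens, G. W., and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *Journal of the American Statistical Association* **91**, 444–455.

Bickel, P. J. and Ritov, Y. (1993). Efficient estimation using both direct and indirect observations. *Theory of Probability and Its Applications* **38**, 194–213.

Chen, X. and Santos, A. (2018). Overidentification in regular models. *Econometrica* **86**, 1771–1817.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* **21**, C1–C68.

Cooke, R. M. (1993). The total time on test statistic and age-dependent censoring. *Statistics & Probability Letters* **18**, 307–312.

Crommen, G., Beyhum, J., and Van Keilegom, I. (2025). Estimation of the complier causal hazard ratio under dependent censoring. arXiv:2504.02096.

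Graham, E., Carone, M., and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Kianian, B., Kim, J. I., Fine, J. P., and Peng, L. (2019). Causal proportional hazards estimation with a binary instrumental variable. arXiv:1901.11050.

Lee, Y., Kennedy, E. H., and Mitra, N. (2020). Doubly robust nonparametric instrumental variable estimators for survival outcomes. arXiv:2007.12973.

Mattner, L. (1993). Some incomplete but boundedly complete location families. *Annals of Statistics* **21**, 2158–2162.

Pólya, G. (1918). Über die Nullstellen gewisser ganzer Funktionen. *Mathematische Zeitschrift* **2**, 352–383.

Richardson, A., Hudgens, M. G., Fine, J. P., and Brookhart, M. A. (2017). Nonparametric binary instrumental variable analysis of competing risks data. *Biostatistics* **18**, 48–61.

Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Annals of Mathematics* **48**, 857–929.

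Tchetgen Tchetgen, E. J., Walter, S., Vansteelandt, S., Martinussen, T., and Glymour, M. (2015). Instrumental variable estimation in a survival context. *Epidemiology* **26**, 402–410.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society* (2) **25**, 283–302.

van der Vaart, A. W. (1994). Maximum likelihood estimation with partially censored data. *Annals of Statistics* **22**, 1896–1916.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751–761.

Vardi, Y. and Zhang, C.-H. (1992). Large sample study of empirical distributions in a random-multiplicative censoring model. *Annals of Statistics* **20**, 1022–1039.

Young, R. M. (2001). *An Introduction to Nonharmonic Fourier Series*, revised first edition. Academic Press.

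---

# Supporting Information

## S1 Exponential expansions

We use two classical theorems.

**Titchmarsh (1926).** Suppose that the smallest interval carrying a nonzero integrable function has finite length $\ell$. Then its Laplace transform has $\ell r/\pi+o(r)$ zeros in $|\zeta|\le r$, counted with multiplicity.

The same holds for a nonzero finite positive measure. To see this, convolve it with the indicator of $[0,1]$, which adds one to $\ell$ and $r/\pi+O(1)$ to the count.

**Levin and Golovin** (Young, 2001, Chapter 4, after a change of variable). Let $\Phi$ be entire of exponential type, with simple and uniformly separated zeros. Suppose that $|\Phi(\zeta)|\asymp1+e^{\tau\operatorname{Re}\zeta}$ when $|\operatorname{Re}\zeta|$ is large. Then $\{e^{\zeta s}:\Phi(\zeta)=0\}$ is a Riesz basis of $L_2[0,\tau]$.

For a zero $\zeta$ of $M$, let $\mathcal E_\zeta$ be the span of its monomials. This space is invariant under translation.

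**Lemma S1.** *Under (C2), the zeros of $M$ lie in a vertical strip and satisfy (3). All but finitely many are simple and satisfy (8). Every $u\in L_2(F)$ with mean zero has a unique expansion $u=\sum_\zeta u_\zeta$ with $u_\zeta\in\mathcal E_\zeta$. Such a series converges exactly when $\sum_\zeta\|u_\zeta\|_F^2<\infty$, and*
$$\Big\|\sum_\zeta u_\zeta\Big\|_F^2\asymp\sum_\zeta\|u_\zeta\|_F^2,\tag{S1}$$
*with constants that depend only on $f$.*

*Proof.* Integration by parts gives
$$\Phi(\zeta):=\zeta M(\zeta)=f(\tau)e^{\tau\zeta}-f(0)-\int_0^\tau f'(s)e^{\zeta s}ds.\tag{S2}$$
By dominated convergence, the integral is $o(1+e^{\tau\operatorname{Re}\zeta})$ as $|\operatorname{Re}\zeta|\to\infty$, uniformly in $\operatorname{Im}\zeta$. Thus $\Phi$ has the growth required above, and its zeros lie in a strip. On any vertical strip, the Riemann–Lebesgue lemma shows that the integral tends uniformly to zero as $|\operatorname{Im}\zeta|\to\infty$. Rouché's theorem, applied against $f(\tau)e^{\tau\zeta}-f(0)$, gives eventual simplicity and (8).

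To prove (3), let $\zeta=x+iy$ with $x>-a_-$. There are no real zeros, so take $y\ne0$. The function $\tilde f(s)=f(s)e^{xs}$ has positive derivative almost everywhere. Integration by parts therefore gives
$$|yM(\zeta)|\ge\tilde f(\tau)-\tilde f(0)-\Big|\int_0^\tau\tilde f'(s)e^{iys}ds\Big|>0.$$
The case $x<-a_+$ is symmetric.

Since $M(0)=1$, the origin is a simple zero of $\Phi$. Multiply $\Phi$ by a rational function that tends to one at infinity and replaces the finitely many repeated zeros by distinct points. The Levin–Golovin theorem then gives a Riesz basis. The system $\{1\}\cup\{e_{\zeta,j}\}$ is obtained from that basis by replacing finitely many elements with equally many others. Its synthesis map from $\ell_2$ to $L_2[0,\tau]$ is thus a finite-rank perturbation of an isomorphism. By the Fredholm alternative, it is an isomorphism if it is injective.

Suppose a series in this system sums to zero. Integration against $f$ shows that the coefficient of the constant is zero. Fix a zero $\zeta$ of multiplicity $m$, and define
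$$f_0=f,\qquad f_l(u)=\int_u^\tau e^{\zeta(s-u)}f_{l-1}(s)\,ds\quad(1\le l\le m).$$
By Fubini's theorem and induction,
$$\int_0^\tau e^{\xi u}f_l(u)\,du=\frac{M(\xi)}{(\xi-\zeta)^l}.\tag{S3}$$
Hence $f_l$ annihilates the monomials at all other zeros. It also annihilates $e_{\zeta,j}$ for $j<m-l$, but not for $j=m-l$. Integrating against $f_1,\dots,f_m$ in turn shows that all coefficients at $\zeta$ vanish.

The system is therefore a Riesz basis. The coefficient of the constant is the mean under $F$, and $f$ is bounded above and below. This proves the remaining claims. ∎

## S2 Proofs of the main results

**Proof of Theorem 1.** We use the paths that tilt the law of $W$, the law of $R$ given $W$, and the laws $F_w$ and $\nu_w$ by bounded, conditionally centred functions. Regularity and efficiency refer to these paths. An observed-data score is the conditional expectation of the latent score (van der Vaart, 1998, Section 25.5). The tangent space is therefore the closure of the functions
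$$r_0(W)+r_1(W)(R-\omega)+R\,a(T,W)+(1-R)\,\mathbb E\{a(T,W)+b(Q,W)\mid C,W,R=0\}.$$

Write a mean-zero element of $L_2(\mathbb P)$ as $Ru_1(T,W)+(1-R)u_0(C,W)$.

- Orthogonality to the $r_0$ and $r_1$ terms says that it is centred given $(W,R)$.
- Orthogonality to the $b$ terms then says that $g=(1-\omega)u_0$ lies in $\mathcal N_W$.
- Orthogonality to the $a$ terms says that $\omega u_1+\bar g=0$.

The orthogonal complement of the tangent space thus consists of the square-integrable $D_g$ with $g\in\mathcal N_W$ almost surely. By Jensen's inequality,
$$\mathbb E(|D_g|^2\mid W)\asymp\|g\|_H^2.\tag{S4}$$

The function $\phi_0$ is a gradient, and $|v|$ is bounded above and below. Hence the gradients are the functions $\phi_0+vD_g$, with variances $\mathbb E(\phi_W^2)+\mathbb E\{v^2J_W(g)\}$. Minimizing in each stratum proves (a).

The minimizer is square integrable because $J_W(g^*)\le J_W(0)$. It can also be chosen measurably. Indeed, $\mathcal N_w$ is the orthogonal complement of the countably many functions $\mathbb P(Q\le q\mid C=\cdot\,,W=w,R=0)$ with $q$ rational. Gram–Schmidt orthogonalization in each stratum gives a jointly measurable sequence spanning $\mathcal N_w$. A second orthogonalization, in the inner product $\mathbb E(D_gD_{g'}\mid W=w)$, gives $g^*$.

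Under (A4) alone, $b$ may be any bounded function of $(T,Q,W)$ that is centred given $(T,W)$ and $R=0$. Orthogonality to these additional scores forces $g(T-Q)=\bar g(T)$ almost surely given $R=0$. By (C1), for $F$-almost every $s$, the function $g$ is almost everywhere constant on $(s-q_1,s)$. Such points $s$ are dense in the support of $F$, which is an interval. The overlapping intervals therefore share one constant, which is zero because $g$ is centred. The orthogonal complement is trivial, and (b) follows. ∎

**Proof of Theorem 2.** All monomials are admissible because the gap is bounded. Expectations in this proof are conditional on the stratum and on $R=0$. The functional $J$ is quadratic, and
$$\mathbb E\{(Y_t-\mu)\bar g(T)\}=\mathbb E\{Y_t\,g(C)\}\qquad(g\in\mathcal N).$$
It therefore suffices to find a monomial for which this expectation is nonzero.

Suppose there is none. Then $U(\zeta)=\mathbb E\{\mathbb I(T>t)e^{\zeta C}\}$ vanishes at every zero of $M$, with at least the same multiplicity. So does $MN-U=\mathbb E\{\mathbb I(T\le t)e^{\zeta C}\}$. These are transforms of nonzero positive measures carried by $[t-q_1,\tau]$ and $[-q_1,t]$, respectively. One of these intervals is shorter than $\tau$. By Titchmarsh's theorem, the corresponding transform has fewer zeros than $M$ in large discs. This is a contradiction. ∎

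**Proof of Theorem 3.** The admissible monomials lie in the closed space $\mathcal N$. Conversely, let $g\in\mathcal N$.

The density $h(c)=\int f(c+q)\,\nu(dq)$ of $H$ is continuous and positive on $(-q_1,\tau)$. Hence $g$ is locally square integrable on that interval. The function $q\mapsto\int g(s-q)f(s)\,ds$ is then continuous on $(0,q_1)$, so
$$\int_0^\tau g(s-q)f(s)\,ds=0\qquad\text{for every }q\in(0,q_1).\tag{S5}$$

Fix $q_0\in(0,q_1)$. By Lemma S1, we have $g=\sum_\zeta g_\zeta$ on $[-q_0,\tau-q_0]$, with $g_\zeta\in\mathcal E_\zeta$. Translation by $q$ multiplies the term at a simple zero by $e^{-\zeta q}$, and the real parts of the zeros are bounded. By (S1), the series converges in $L_2$ on every bounded interval. Its sum $\tilde g$ satisfies the equation in (S5) for every real $q$.

We claim that $u=g-\tilde g$ vanishes almost everywhere on $(-q_1,\tau)$. It vanishes on $[-q_0,\tau-q_0]$. For $q_0<q<\min(q_1,q_0+\tau)$, equation (S5) thus gives
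$$\int_{-q}^{-q_0}u(c)f(c+q)\,dc=0.$$
Differentiating, we obtain for almost every such $q$
$$f(0)\,u(-q)=-\int_{-q}^{-q_0}u(c)f'(c+q)\,dc.$$
Choose $\ell\in(0,\tau)$ with $\int_0^\ell|f'|<f(0)$. Integrate absolute values over $q_0<q<q'$, where $q'<\min(q_1,q_0+\ell)$. This gives
$$f(0)\int_{-q'}^{-q_0}|u|\le\int_0^\ell|f'|\cdot\int_{-q'}^{-q_0}|u|,$$
so $u=0$ on $(-q',-q_0)$. Since $\ell$ does not depend on $q_0$, repeating the step covers $(-q_1,-q_0)$. The same argument with $f(\tau)>0$ covers $(\tau-q_0,\tau)$. This proves the claim.

Now apply (S1) to each translate of $g$ and integrate over the gap:
$$\|g\|_H^2=\int\|g(\cdot-q)\|_F^2\,\nu(dq)\asymp\sum_\zeta\int\|g_\zeta(\cdot-q)\|_F^2\,\nu(dq)=\sum_\zeta\|g_\zeta\|_H^2.\tag{S6}$$
Each $g_\zeta$ therefore lies in $L_2(H)$. If its polynomial factor has degree $j$, then $(\zeta,0),\dots,(\zeta,j)$ are all admissible. Applying (S6) to the tails of the series shows that it converges to $g$ in $L_2(H)$. This proves the first statement.

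The centred indicators $Y_t-\mu$ span a dense subspace of the mean-zero functions in $L_2(F)$. Hence $V=J(0)$ for every $t$ if and only if $\bar g=0$ for all $g\in\mathcal N$. For an admissible monomial,
$$\bar e_{\zeta,j}(s)=e^{\zeta s}\sum_{l=0}^j\binom jl s^{j-l}\int(-q)^le^{-\zeta q}\nu(dq).\tag{S7}$$
The second statement follows. ∎

**Proof of Proposition 1.** Given $W$, the expression in braces in (5) has mean
$$\frac{1-\omega}{1-\hat\omega}\hat MMN-\frac\omega{\hat\omega}\hat K(M-\hat M).$$
The function $N$ is analytic on $\Omega$. By Cauchy's theorem,
$$\oint_{\gamma_j}p_j\hat a_j\hat M^2N\,d\zeta=\hat\rho_j^3\oint_{\gamma_j}p_jN\,d\zeta=0.$$
Subtracting $(1-\omega)/(1-\hat\omega)$ times this integral gives (6). ∎

**Proof of Theorem 4.** Let $D_j$, $a_j$ and $\rho_j$ denote the corresponding quantities at the true nuisance functions.

*Step 1: uniform bounds.* Put $G=1+(1-R)e^{\sigma|C|}$. By (C3), $\mathbb E(G^4\mid W)$ is bounded. We show that, uniformly in $j$,
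$$|D_j|\lesssim G,\qquad|\hat D_j-D_j|\lesssim G\,\varepsilon(W),\qquad|\mathbb E(\hat D_j\mid W)|\lesssim\varepsilon_F(W)\,\varepsilon(W).\tag{S8}$$
Let $B=e^{r_jL}$. On $\gamma_j$, each of $M$, $\hat M$, $K$, $\hat K$, $N$, $a_j$, $\hat a_j$ and $e^{\zeta T}$ has modulus $\lesssim B$, and $(1-R)|e^{\zeta C}|\le BG$. Integration by parts gives
$$|\hat M-M|\le r_jB\,\varepsilon_F,\qquad|\hat K-K|\le r_jB\,\varepsilon.$$

For complex $x,x'$ and $0<\rho\le\rho'$ with $\rho\le|x|$ and $\rho'\le|x'|$, we have
$$\Big|\frac{\rho'^3}{x'^2}-\frac{\rho^3}{x^2}\Big|\le\frac{\rho'^3-\rho^3}{|x'|^2}+\rho^3\,\frac{|x-x'|\,(|x|+|x'|)}{|x|^2|x'|^2}\le3(\rho'-\rho)+2|x-x'|.$$
The final bound also holds for $\rho=0$ under our convention. Thus $|\hat a_j-a_j|\le5r_jB\,\varepsilon_F$. Together with the normalization (4), these estimates give the first two bounds in (S8). The third follows from (4), (6) and the identity $N\hat M-\hat K=N(\hat M-M)+K-\hat K$.

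*Step 2: the true control variates.* Where $\rho_j>0$, put
$$g_j(c)=\oint_{\gamma_j}\frac{p_j(\zeta)e^{\zeta c}}{M(\zeta)}\,d\zeta.$$
Then $\int g_j(s-q)F(ds)=\oint p_je^{-\zeta q}d\zeta=0$, and $\bar g_j(s)=\oint p_jNe^{\zeta s}/M\,d\zeta$. Using $\oint p_jN\,d\zeta=0$ once more, we find
$$D_j=b_j\rho_j^3\operatorname{Re}D_{g_j}.$$
Where $\rho_j=0$ we have $D_j=0$. Hence the closed span $\mathcal D$ of the $D_j$ is orthogonal to the tangent space. Let $D^*$ be the projection of $-\phi_0$ onto $\mathcal D$. Then $\phi_0+D^*$ is a gradient, and its norm is at most $\|\phi_0\|$.

*Step 3: the coefficients.* Let $\|\cdot\|_n$ be the empirical norm on the second fold, and let $D=(D_1,\dots,D_{d_n})$. By (S8), (C4), (C5) and the conditional Markov inequality,
$$\sup_{\|\alpha\|_1\le d_n}\big|\,\|\hat\phi_0+\alpha^\top\hat D\|_n-\|\phi_0+\alpha^\top D\|_n\big|\lesssim\|\hat\phi_0-\phi_0\|_n+d_n\|G\varepsilon\|_n=o_{\mathbb P}(1).$$
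The function $\phi_0$ is bounded. Each of the $(d_n+1)^2$ entries of the empirical Gram matrix of $(\phi_0,D)$ therefore has variance $O(1/n)$, uniformly. It follows that
$$\sup_{\|\alpha\|_1\le d_n}\big|\,\|\phi_0+\alpha^\top D\|_n^2-\|\phi_0+\alpha^\top D\|^2\big|=O_{\mathbb P}(d_n^3n^{-1/2}).$$
Every finite combination of the $D_j$ is eventually feasible, so $\|\phi_0+\hat\alpha^\top D\|\to\|\phi_0+D^*\|$ in probability. By Pythagoras' theorem, $\|\hat\alpha^\top D-D^*\|=o_{\mathbb P}(1)$. By (S8) and (C5), also $\|\hat\alpha^\top\hat D-D^*\|=o_{\mathbb P}(1)$.

*Step 4: asymptotic linearity.* Condition on the first two folds, and let $\mathbb P_{n,3}$ denote the average over the third. Since $\mathbb PD^*=0$,
$$\hat\Delta_1-\mathbb P_{n,3}D^*=(\mathbb P_{n,3}-\mathbb P)(\hat\alpha^\top\hat D-D^*)+\mathbb P(\hat\alpha^\top\hat D).$$
The first term is $o_{\mathbb P}(n^{-1/2})$ by Step 3 and Chebyshev's inequality. The second is bounded by a constant times $d_n\|\varepsilon_F\|\,\|\varepsilon\|$, which is $o_{\mathbb P}(n^{-1/2})$. Averaging over the three rotations and using (C4) gives
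$$\hat\psi-\psi=\mathbb P_n(\phi_0+D^*)+o_{\mathbb P}(n^{-1/2}).$$
The influence function is a gradient, so Le Cam's third lemma gives regularity.

*Step 5: the span.* Suppose $u\in L_2(\mathbb P)$ is orthogonal to $\mathcal D$. Varying the boxes shows that, for almost every $w$, we have $\mathbb E(uD_{g_j}\mid W=w)=0$ for every listed polynomial and every listed contour that avoids the zeros of $M$.

Each zero $\zeta_0\in\Omega$ is the only zero in some closed rational rectangle in $\Omega$ that contains it in its interior. For $l<m(\zeta_0)$, there is a polynomial $p$ such that $p/M$ has principal part $(\zeta-\zeta_0)^{-l-1}$ at $\zeta_0$. The residue theorem then gives
$$\mathbb E(uD_e\mid W=w)=0\quad\text{for every monomial }e\text{ at a zero in }\Omega.\tag{S9}$$

If $D^*=0$, then (S9) holds with $u=\phi_0$. Under the hypotheses of (a), this contradicts the proof of Theorem 2. Hence $D^*\ne0$, which proves (a).

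For (b), let $u=D_g$ be orthogonal to $\mathcal D$, with $g\in\mathcal N_W$. By Theorem 3 and (S4), equation (S9) extends from the monomials to $g$ itself, so $u=0$. Thus $\mathcal D$ is the whole orthogonal complement of the tangent space, and $D^*=vD_{g^*}$. ∎

**Proof of Theorem 5.** Let $y(s)=\mathbb I(s>t)-\mu$, and expand $y=\sum_\zeta y_\zeta$ by Lemma S1. At a simple zero $\zeta_k$, write $y_{\zeta_k}(s)=c_ke^{\zeta_ks}$. Integrating against the function $f_1$ of (S3) gives
$$c_kM'(\zeta_k)=\int_0^\tau y(u)f_1(u)\,du=\frac1{\zeta_k}\int_t^\tau f(s)e^{\zeta_k(s-t)}ds.$$
By (S2) and the Riemann–Lebesgue lemma, $f(\tau)e^{\tau\zeta_k}\to f(0)$ and $\zeta_kM'(\zeta_k)=\Phi'(\zeta_k)\to\tau f(0)$. Integrating the last display by parts, we obtain
$$\zeta_kc_k=\frac{f(0)e^{-\zeta_kt}-f(t)}{\tau f(0)}+o(1).$$
Since $0<t<\tau$, (8) shows that $|e^{-\zeta_kt}-e^{-\zeta_{k+1}t}|$ has a positive limit. Hence, for large $|k|$,
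$$|c_k|^2+|c_{k+1}|^2\asymp k^{-2}.\tag{S10}$$

The first hypothesis makes every monomial admissible. Because the zeros lie in a strip, it also gives $\|e^{\zeta_kc}\|_H\asymp1$. For $\omega\le1/2$, Theorem 3, (S1) and (S6) yield
$$J(g)\asymp\sum_\zeta\big\{\omega^{-1}\|y_\zeta-\bar g_\zeta\|_F^2+\|g_\zeta\|_H^2\big\}\qquad(g\in\mathcal N),$$
with constants that do not depend on $\omega$.

We minimize term by term. By (S7), the map $g_\zeta\mapsto\bar g_\zeta$ is triangular with nonzero diagonal $N(\zeta)$. Each of the finitely many exceptional zeros therefore contributes $O(1)$. Each remaining zero contributes a quantity of order
$$\min_b\left\{\frac{|c_k-bN(\zeta_k)|^2}{\omega}+|b|^2\right\}=\frac{|c_k|^2}{\omega+|N(\zeta_k)|^2}.$$
The minimizers satisfy $|b|\le|c_k|/\sqrt\omega$, so they define an element of $\mathcal N$. By (S10),
$$V\asymp\sum_{k\ge1}\frac{k^{-2}}{\omega+k^{-2\beta}}\asymp\sum_{k\le k_*}k^{2\beta-2}+\frac1{\omega k_*},\qquad k_*=\omega^{-1/(2\beta)}.$$
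This gives the three rates.

Now suppose $\nu$ is known. Deleting the $b$ scores in the proof of Theorem 1 shows that the bound in a stratum is the minimum of $J$ over all mean-zero $g\in L_2(H)$. This minimum is at most $V$, so only a lower bound is needed.

Choose an integer $l\ge\max(1,\beta)$ and a smooth function $\chi$, supported in $[-1,1]$, with $\chi^{(l-1)}(0)\ne0$. For small $b>0$, put
$$u(s)=\chi^{(l)}\{(s-t)/b\},\qquad\tilde u(c)=\int u(c+q)\,\nu(dq).$$
We have $\int uy=\int u(y-\bar g)+\int\tilde ug$. The Cauchy–Schwarz inequality gives
$$\Big(\int uy\Big)^2\le J(g)\left\{\omega\int\frac{u^2}f+\int\frac{\tilde u^2}h\right\}.$$
Here $|\int uy|\asymp b$ and $\int u^2/f\lesssim b$. The support of $\tilde u$ lies in a fixed compact subset of $(-q_1,\tau)$, on which $h$ is bounded below. Let $\hat\chi$ be the Fourier transform of $\chi$. By Plancherel's theorem,
$$\int\frac{\tilde u^2}h\lesssim\int b^2\,|b\xi|^{2l}\,|\hat\chi(b\xi)|^2\,|\xi|^{-2\beta}\,d\xi\lesssim b^{1+2\beta}.$$
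Thus $J(g)\gtrsim b/(\omega+b^{2\beta})$ for every $g$. Taking $b=\omega^{1/(2\beta)}$ completes the proof. ∎
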